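# Semidefinite bodies for block-symmetric linearizations of Hermitian matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermitian linearizations of a Hermitian matrix polynomial $P(\lambda)$ are usually obtained from block-symmetric pencils. Bueno, Martin, Pérez, Song and Viviano arranged the block-symmetric Fiedler-like pencils into four families, each generated from a "skeleton" by block-congruences. We ask whether the free parameters of the first family, defined for odd degree $k$, can make the body of the pencil positive semidefinite on $[-1,1]$ when the $n\times n$ polynomial $P(\lambda)$ is positive definite there. With ordinary congruences this is always possible. With block-congruences it is not, and, as $k$ and $n$ grow, it fails for polynomials arbitrarily close to the identity. Let $\varepsilon(k,n)$ be the radius of the largest uniform ball around $I_n$ in which it is possible. We prove that $\varepsilon(k,n)\ge c/\min\{\sqrt n,\log k\}$ for an absolute constant $c>0$. We also prove that the order $1/\sqrt n$ is attained when $k>3^{n^2}$, and that the order $1/\log k$ is attained when $n$ is large enough in terms of $k$.

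## 1. Introduction

A polynomial eigenvalue problem for
$$P(\lambda)=\sum_{i=0}^k A_i\lambda^i,\qquad A_i=A_i^*\in\mathbb C^{n\times n},$$
is normally solved through a linearization, preferably a Hermitian one. Most known constructions first produce a *block-symmetric* pencil, which then turns out to be Hermitian because its blocks are. This paper measures something that is lost by taking that route.

In [4], the block-symmetric generalized Fiedler pencils with repetition are shown to belong, up to permutations, to four explicit families. For $k=2s+1$, the first family, $\langle\mathcal O_1^P\rangle$, consists of the pencils
$$\left[\begin{array}{c|c} M(\lambda)&K_s(\lambda)^TB^{\mathcal B}\\ \hline BK_s(\lambda)&0\end{array}\right],\qquad M(\lambda)=M(\lambda;P)+CK_s(\lambda)+K_s(\lambda)^TC^{\mathcal B}.\tag{1.1}$$
Here $B$ and $C$ are arbitrary constant block matrices, $\mathcal B$ denotes block-transposition,
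$$M(\lambda;P)=\operatorname{diag}(\lambda A_k+A_{k-1},\dots,\lambda A_1+A_0),$$
and $K_s(\lambda)$ is the $s\times(s+1)$ block bidiagonal pencil with $-I_n$ on the diagonal and $\lambda I_n$ above it. The block $M(\lambda)$ is the *body*. The choice $B=I$, $C=0$ gives the *skeleton*.

These pencils have the shape of saddle point matrices, so it is natural to ask when the body can be made positive semidefinite on an interval. Such a body certifies that $P(\lambda)$ is positive semidefinite there. Moreover, when $B=I$, negating the last $s$ block-rows gives a linearization whose Hermitian part is positive semidefinite on the interval. Mehl, Mehrmann and Wojtylak [9] use a permuted skeleton in this way, on the positive half-line, when every $A_i$ is positive semidefinite. The parameter $C$ suggests that positivity of the values of $P(\lambda)$ could be enough:

> If $P(\lambda)$ is positive definite on $[-1,1]$, does some pencil in $\langle\mathcal O_1^P\rangle$ have a body that is positive semidefinite on $[-1,1]$?

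If $C^{\mathcal B}$ is replaced by $C^*$, the answer is yes (Remark 3.3). For the family (1.1) it is no, already for $k=3$ and $n=2$. Our main result, Theorem 4.2, quantifies the failure. If $\varepsilon(k,n)$ is the largest number such that $\|P(\lambda)-I_n\|\le\varepsilon(k,n)$ on $[-1,1]$ guarantees a semidefinite body, then
$$\inf_k\varepsilon(k,n)\asymp\frac1{\sqrt n},\qquad \inf_n\varepsilon(k,n)\asymp\frac1{\log k}.$$

The closest earlier work lies outside the theory of linearizations. Block-transposition is the partial transposition in Peres's separability criterion [11]. Separable neighborhoods of the identity have been studied for matrix algebras [7] and $C^*$-algebras [13]. Positive matrix polynomials that are not separable exist by a general theorem on cones [1], and related questions for Toeplitz matrices and trigonometric polynomials are treated in [5]. We know of no earlier determination of either order above, even for the smaller cone of separable polynomials, to which our bounds also apply.

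Our use of lacunary Hankel forms is inspired by Pisier [12], whose examples gain a factor $\sqrt L$ from $L$ frequency scales. To reach $\log k$ we must gain a factor $L$, and we do so by means of a matrix weight. Matrix paraproducts, which enter at that point, were studied in [10]. Other borrowed tools are credited where they appear.

The paper is organized as follows. Section 2 fixes the notation. Section 3 characterizes the polynomials that admit a semidefinite body and derives an obstruction. Section 4 contains the main theorem and its consequences, and Section 5 some open questions. The proof of the logarithmic upper bound is the longest one and is given in the Appendix.

## 2. Notation and background

Throughout, $k=2s+1\ge3$. Polynomials have *grade* $k$, so $A_k$ may vanish. Blocks have size $n\times n$, and $[X_{ij}]^{\mathcal B}=[X_{ji}]$. We put
$$\Lambda(\lambda)=[\lambda^sI_n\ \cdots\ \lambda I_n\ \ I_n].$$

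The spectral norm is $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_{\rm F}$, with inner product $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$. The normalized trace is $\tau$. The symbol $\lesssim$ denotes an inequality up to an absolute constant, in the semidefinite order when it relates matrices.

**Theorem 2.1** ([4, Sections 3.2 and 4.1]). *A pencil $M(\lambda)$ satisfies $\Lambda M\Lambda^T=P$ if and only if $M(\lambda)=M(\lambda;P)+C_1K_s(\lambda)+K_s(\lambda)^TC_2$ for constant matrices $C_1,C_2$ over the same field. If $B$ and $B^{\mathcal B}$ are nonsingular, then (1.1) is a strong linearization of $P(\lambda)$.*

We write $\int_{\mathbb T}$ for the mean of a $2\pi$-periodic function and $\hat f(\nu)$ for its Fourier coefficients. A trigonometric polynomial is *analytic* if its frequencies are nonnegative, and *antianalytic* if they are nonpositive. For a matrix function $W\succeq0$, we put $\|f\|_W^2=\int_{\mathbb T}\langle Wf,f\rangle$.

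Let $D_m$ be the Dirichlet kernel of degree $m$, and recall that $\Delta_k:=\int_{\mathbb T}|D_k|\lesssim\log k$. The Fejér and de la Vallée Poussin kernels are
$$\Phi_m(x)=\frac{\sin^2((m+1)x/2)}{(m+1)\sin^2(x/2)},\qquad V_m=2\Phi_{2m+1}-\Phi_m.$$
Convolution with $V_m$ fixes every trigonometric polynomial of degree at most $m$, and $\int_{\mathbb T}|V_m|\le3$.

**Lemma 2.2.** *There is a trigonometric polynomial $E_m$ of degree at most $m$ with $|V_m|\le E_m$ and $\int_{\mathbb T}E_m=46$. Consequently, $|q|\le E_m*|q|$ for every scalar trigonometric polynomial $q$ of degree at most $m$.*

*Proof.* Let $|x|\le\pi$ and $u=(m+1)|x|$. Then
$$|V_m(x)|\le(m+1)\min\Big\{4,\frac{\pi^2}{u^2}\Big\}\le\frac{9\pi^2(m+1)}{(u+\pi)^2},\qquad \Phi_m(x)+\Phi_m\Big(x+\frac{\pi}{m+1}\Big)\ge\frac{4(m+1)}{(u+\pi)^2}.$$
Take $E_m$ to be $23$ times the last sum. ∎

## 3. Pencils with a semidefinite body

### 3.1. A characterization

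**Definition 3.1.** Let $\mathcal S_{k,n}$ be the set of $n\times n$ Hermitian polynomials $P(\lambda)$ of grade $k$ for which some pencil (1.1) has $M(\lambda)\succeq0$ for all $\lambda\in[-1,1]$. We call $P(\lambda)$ *separable* if it lies in the closed convex cone generated by the products $p(\lambda)H$, where $H\succeq0$, $\deg p\le k$, and $p\ge0$ on $[-1,1]$.

**Proposition 3.2.** *We have $P\in\mathcal S_{k,n}$ if and only if*
$$P(\lambda)=\tfrac{1+\lambda}2\Lambda(\lambda)G_+\Lambda(\lambda)^T+\tfrac{1-\lambda}2\Lambda(\lambda)G_-\Lambda(\lambda)^T\quad\text{with}\quad G_\pm=G_\pm^{\mathcal B}\succeq0.\tag{3.1}$$
*In that case, the pencil can be chosen to be a Hermitian strong linearization. The set $\mathcal S_{k,n}$ is a closed convex cone that contains all separable polynomials.*

*Proof.* Every body is block-symmetric, so a semidefinite body gives (3.1) with $G_\pm=M(\pm1)$.

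Conversely, assume (3.1) and put $M(\lambda)=\frac{1+\lambda}2G_++\frac{1-\lambda}2G_-$. Its coefficients are Hermitian and block-symmetric, so their blocks are Hermitian. In a real basis $\{H_j\}$ of the Hermitian matrices,
$$M(\lambda)-M(\lambda;P)=\sum_jN_j(\lambda)\otimes H_j,$$
where each $N_j$ is a real symmetric pencil that represents the zero scalar polynomial. Apply Theorem 2.1 with $n=1$ to $N_j$, and average the result with its transpose. This writes $M(\lambda)$ as in (1.1), with $C=\sum_jC_j\otimes H_j$ and $C_j$ real. With $B=I$, the pencil is a Hermitian strong linearization.

The linear functional $(G_+,G_-)\mapsto\int_{-1}^1\operatorname{tr}P$ is positive on every nonzero semidefinite pair. Thus bounded sequences in $\mathcal S_{k,n}$ have bounded matrices $G_\pm$, and the cone is closed.

Finally, by the Markov–Lukács theorem, a scalar $p\ge0$ on $[-1,1]$ has a representation (3.1) with real symmetric $G_\pm\succeq 0$. The matrices $G_\pm\otimes H$ then represent $pH$. ∎

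**Remark 3.3.** Without the condition $G_\pm=G_\pm^{\mathcal B}$, every $P\succeq0$ on $[-1,1]$ has a representation (3.1). This is classical. The matrix Fejér–Riesz theorem gives $P(\cos x)=v(x)v(x)^*$ with
$$v(x)=\cos(x/2)\Lambda(\cos x)U_++\sin(x/2)\Lambda(\cos x)U_-,$$
and taking even parts gives $G_\pm=U_\pm U_\pm^*$. By Theorem 2.1, there is then a semidefinite body of the form $M(\lambda;P)+CK_s+K_s^TC^*$.

**Example 3.4.** Let $P_0(\lambda)=\begin{bmatrix}1&\lambda\\ \lambda&\lambda^2\end{bmatrix}$, which annihilates $z(\lambda)=(\lambda,-1)^T$. Suppose that (3.1) holds, and put $G_\pm(\mu,\lambda)=\Lambda(\mu)G_\pm\Lambda(\lambda)^T$ for $\lambda,\mu\in(-1,1)$. Semidefiniteness gives $G_\pm(\mu,\lambda)z(\lambda)=0$. Block-symmetry gives $G_\pm(\mu,\lambda)=G_\pm(\lambda,\mu)$, so this matrix also annihilates $z(\mu)$. Hence $G_\pm=0$, which is impossible.

Since $\mathcal S_{k,2}$ is closed, it does not contain $P_0(\lambda)+\delta(2+\lambda^k)I_2$ for small $\delta>0$. This polynomial has degree $k$ and is positive definite on $[-1,1]$.

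### 3.2. Reversible spaces

The following notion isolates the consequence of block-symmetry that we need.

**Definition 3.5.** A linear subspace $\mathcal V\subseteq\mathbb C^{n\times r}$ is *reversible* if $[\beta_t\beta_{t'}^*]^{\mathcal B}\succeq0$ for every finite list $\beta_1,\dots,\beta_m\in\mathcal V$.

If $\mathcal V$ is reversible, so is $S\mathcal V$ for every $S\in\mathbb C^{n\times n}$.

If $G=UU^*$ is block-symmetric, the block-rows of $U$ span a reversible space. Indeed, $[\beta_t\beta_{t'}^*]=(c\otimes I)G(c\otimes I)^*$ for a scalar matrix $c$, and its block-transpose is $(\bar c\otimes I)G(\bar c\otimes I)^*$.

**Lemma 3.6.** *If $\mathcal V$ is reversible, $\beta_t\in\mathcal V$ and $Z_t\in\mathbb C^{n\times n}$, then*
$$\Big\|\sum_tZ_t\beta_t\Big\|_{\rm F}^2\le\big\|[Z_t^*Z_{t'}]^{\mathcal B}\big\|\sum_t\|\beta_t\|_{\rm F}^2.$$

*Proof.* The left side is $\operatorname{tr}(XY)$ with $X=[Z_t^*Z_{t'}]$ and $Y=[\beta_t\beta_{t'}^*]$. Since $Y^{\mathcal B}\succeq0$, we have $\operatorname{tr}(XY)=\operatorname{tr}(X^{\mathcal B}Y^{\mathcal B})\le\|X^{\mathcal B}\|\operatorname{tr}Y$. ∎

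## 4. Semidefinite bodies near the identity

**Definition 4.1.** Let $\varepsilon(k,n)$ be the largest $\varepsilon\geq 0$ such that $I_n+Q\in\mathcal S_{k,n}$ for every Hermitian $Q(\lambda)$ of grade $k$ with $\max_{[-1,1]}\|Q(\lambda)\|\le\varepsilon$.

Clearly $\varepsilon(k,n)\le1$. Taking the same principal submatrix of every block in (3.1) shows that $\varepsilon(k,n)$ is nonincreasing in $n$. By Remark 3.3, the corresponding radius for ordinary congruences is exactly $1$.

**Theorem 4.2.** *Let $k\ge3$ be odd and let $n\ge1$.*

(a) *We have*
$$\varepsilon(k,n)\ge\frac1{46\min\{\sqrt{2n},\Delta_k\}},$$
*and every Hermitian polynomial of grade $k$ within this distance of $I_n$ is separable.*

(b) *If $k>3^{n^2}$, then $\varepsilon(k,n)\le46/\sqrt n$.*

(c) *There is an integer $n_0(k)$ such that $\varepsilon(k,n)\lesssim1/\log k$ for all $n\ge n_0(k)$.*

### 4.1. The lower bound

*Proof of Theorem 4.2(a).* Regard $Q$ as the trigonometric polynomial $Q(\cos x)$, and assume $\|Q\|_\infty\le1$. Let $\mathcal C$ be the closed convex cone generated by the functions $p(x)H$, where $H\succeq0$ and $p\ge0$ is a trigonometric polynomial of degree at most $k$. Taking even parts shows that $P$ is separable whenever $P(\cos x)\in\mathcal C$. Also, $p*S\in\mathcal C$ for every such $p$ and every continuous matrix function $S\succeq0$.

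Suppose that $D$ and $E$ are real trigonometric polynomials of degree at most $k$, with $|D|\le E$ and $D*Q=Q$. Then
$$\Big(\int_{\mathbb T}E\Big)I+Q=\tfrac12(E+D)*(I+Q)+\tfrac12(E-D)*(I-Q)\in\mathcal C.\tag{4.1}$$
By Lemma 2.2, we may take $D=D_k$ and $E=E_k*|D_k|$. Thus $46\Delta_kI+Q\in\mathcal C$.

For the other bound we use Gaussian averaging, as in the matrix cube theorem [2]. Let $\xi$ be a standard complex Gaussian vector, and put $q_\xi=\xi^*Q\xi-\operatorname{tr}Q$. For every unit vector $u$,
$$\mathbb E[q_\xi\,\xi\xi^*]=Q,\qquad\mathbb E\,q_\xi^2=\|Q\|_{\rm F}^2\le n,\qquad\mathbb E|u^*\xi|^4=2.$$
By the Cauchy–Schwarz inequality, $S:=\mathbb E[|q_\xi|\,\xi\xi^*]\preceq\sqrt{2n}\,I$. By Lemma 2.2,
$$46\sqrt{2n}\,I+Q=\mathbb E\big[(E_k*|q_\xi|+q_\xi)\,\xi\xi^*\big]+E_k*(\sqrt{2n}\,I-S)\in\mathcal C.\qquad∎$$

**Remark 4.3.** If $\deg Q\le s$, we may take $D=V_s$ and $E=E_s$ in (4.1). The radius $1/46$ then suffices for all $k$ and $n$. So the decay of $\varepsilon(k,n)$ can be avoided by roughly doubling the size of the pencil.

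### 4.2. The upper bounds

Both upper bounds come from the next lemma.

**Lemma 4.4.** *Let $W\succeq0$ be a continuous periodic $n\times n$ matrix function, and let $Y,F$ be $n\times n$ analytic trigonometric polynomials of degree less than $k$. Suppose that*
$$\Big|\int_{\mathbb T}\langle Yg,f\rangle\Big|\le\gamma\,\|f\|_W\|g\|_W\tag{4.2}$$
*whenever $f$ is analytic, $g$ is antianalytic, and both take values in the same reversible space. Then*
$$\varepsilon(k,n)\,\Big|\int_{\mathbb T}\langle Y,F\rangle\Big|\le8\gamma\,\|F\|_\infty\int_{\mathbb T}\operatorname{tr}W.$$

*Proof.* Assume $\|F\|_\infty=1$, and put $\varepsilon=\varepsilon(k,n)$. Write $F=F_1+iF_2$, where $F_1(x)=\frac12(F(x)+F(-x)^*)$. Both $F_j$ have Hermitian Fourier coefficients and norm at most $1$. Using the Chebyshev polynomials $T_\nu$, define the Hermitian polynomials $Q_j(\lambda)=\sum_\nu\hat F_j(\nu)T_{k-\nu}(\lambda)$. Then
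$$Q_j(\cos x)=\tfrac12\big(e^{-ikx}F_j(x)+e^{ikx}F_j(-x)\big),$$
so $P=I+\varepsilon Q_j$ has a representation (3.1).

Factor $G_\pm=U_\pm U_\pm^*$, and set
$$f(x)=e^{ikx/2}\big[\cos(x/2)\Lambda(\cos x)U_+\quad\sin(x/2)\Lambda(\cos x)U_-\big],\qquad g(x)=e^{-ikx}f(x).$$
The frequencies of $f$ lie in $\{0,\dots,k\}$, so $f$ is analytic and $g$ is antianalytic. Their values lie in the reversible space spanned by the block-rows of $U_+\oplus U_-$. Since $ff^*=P(\cos x)\preceq2I$,
$$\int_{\mathbb T}\langle Yg,f\rangle=\int_{\mathbb T}\operatorname{tr}\big(e^{-ikx}Y(x)P(\cos x)\big)=\frac\varepsilon2\int_{\mathbb T}\langle Y,F_j\rangle,\qquad\|f\|_W\|g\|_W\le2\int_{\mathbb T}\operatorname{tr}W.$$
Apply (4.2), and add the inequalities for $j=1,2$. ∎

*Proof of Theorem 4.2(b).* List the $n^2$ matrix units as $Z_j=e_{a_j}e_{b_j}^T$. Take $W=I$ and $Y(x)=\sum_{j=1}^{n^2}Z_je^{i3^jx}$. Then
$$\int_{\mathbb T}\langle Yg,f\rangle=\sum_j\ \sum_{p+q=3^j,\ p,q\ge0}\langle Z_j\hat g(-p),\hat f(q)\rangle.$$
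Both $[Z_j^*Z_{j'}]^{\mathcal B}$ and $[Z_jZ_{j'}^*]^{\mathcal B}$ are permutation matrices. By Lemma 3.6, the terms with $p\ge q$ contribute at most
$$\sum_q\|\hat f(q)\|_{\rm F}\Big(\sum_{j:\,3^j\ge2q}\|\hat g(q-3^j)\|_{\rm F}^2\Big)^{1/2}\le\|f\|_I\|g\|_I,$$
because the intervals $[3^j/2,3^j]$ are disjoint. The terms with $p<q$ are treated in the same way, using $Z_j^*$. Thus (4.2) holds with $\gamma=2$.

We construct $F$ by a product of Rudin–Shapiro type, as in [6]. Let $\sin\theta=1/\sqrt{2n}$ with $0<\theta<\pi/2$. Let $G_j(x)$ be the $2n\times2n$ unitary matrix that acts on the coordinates $a_j$ and $n+b_j$ as
$$\begin{bmatrix}\cos\theta&e^{i3^jx}\sin\theta\\-e^{-i3^jx}\sin\theta&\cos\theta\end{bmatrix}$$
and fixes the others. Let $F$ be the upper right $n\times n$ block of $G_{n^2}\cdots G_1$, so that $\|F\|_\infty\le1$.

Each term of $F$ has a frequency $3^{j_1}-3^{j_2}+\dots+3^{j_r}$ with $j_1>\dots>j_r$ and $r$ odd. This frequency lies in $(0,3^{n^2}]$. By uniqueness of balanced ternary expansions, it is a power of $3$ only if $r=1$. Hence the $(a_j,b_j)$ entry of $\hat F(3^j)$ is $\sin\theta\cos^p\theta$ for some $p\le2n$. Since $\cos^{2n}\theta\ge1/2$,
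$$\int_{\mathbb T}\langle Y,F\rangle\ge\frac{n^2}{2\sqrt{2n}}.$$
Lemma 4.4 gives $\varepsilon(k,n)\le32\sqrt2/\sqrt n<46/\sqrt n$. ∎

Part (c) is proved in the Appendix.

**Corollary 4.5.** *For every $\delta>0$, there is a real symmetric matrix polynomial $P(\lambda)$ of odd degree with $\|P(\lambda)-I\|\le\delta$ on $[-1,1]$ such that no pencil in $\langle\mathcal O_1^P\rangle$ has a positive semidefinite body on $[-1,1]$.*

*Proof.* Theorem 4.2(b) gives a Hermitian example within distance $\delta/2$. Since $\mathcal S_{k,n}$ is closed, a small perturbation makes its degree exactly $k$. Replacing each coefficient $X+iY$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$ gives a real symmetric polynomial unitarily similar to $P\oplus\bar P$. A representation (3.1) of it would compress to one of $P$. ∎

**Remark 4.6.** By Proposition 3.2, all three bounds in Theorem 4.2 also hold for the largest ball of separable polynomials around $I_n$.

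**Remark 4.7.** In the families $\langle\mathcal O_2^P\rangle$, $\langle\mathcal E_1^P\rangle$ and $\langle\mathcal E_2^P\rangle$ of [4], the diagonal block that carries free parameters has the form of the body in (1.1). It belongs to the odd-grade polynomial obtained by deleting both extreme coefficients, $A_0$, or $A_k$, respectively. Our results apply to that block and that polynomial.

## 5. Conclusions and future work

Block-symmetry restricts the positivity that a pencil in $\langle\mathcal O_1^P\rangle$ can inherit from $P(\lambda)$. We have found the sharp order of this restriction in the size, uniformly in the degree, and in the degree, uniformly in the size. We have not determined the order of $\varepsilon(k,n)$ for all pairs $(k,n)$, and our proof gives no explicit value of $n_0(k)$. The constants are far from optimal, so exact values for small $k$ and $n$ would also be of interest.

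## Appendix A. Proof of Theorem 4.2(c)

We construct $W$, $Y$ and $F$ with $L\asymp\log k$ frequency scales, in such a way that (4.2) holds with an absolute constant while each scale contributes a fixed amount to $\int_{\mathbb T}\tau(FY^*)$.

### A.1. Auxiliary matrices

Let $\ell_1,\dots,\ell_m$ be the creation operators on the full Fock space over $\mathbb C^m$, so that $\ell_t^*\ell_{t'}=\delta_{tt'}I$. Put $\sigma_t=\ell_t+\ell_t^*$.

**Theorem A.1** (Haagerup and Thorbjørnsen [8]). *Let $X_1,\dots,X_m$ be independent $d\times d$ GUE matrices whose entries have variance $1/d$. Almost surely, $\|p(X_1,\dots,X_m)\|\to\|p(\sigma_1,\dots,\sigma_m)\|$ as $d\to\infty$, for every noncommutative polynomial $p$.*

The same holds for polynomials with coefficients in a fixed matrix algebra, because injective $*$-homomorphisms of $C^*$-algebras are completely isometric.

**Lemma A.2.** *For all positive integers $m$ and $D$, there are Hermitian contractions $h_1,\dots,h_m$ of a common size $d$ such that:*

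(i) *$\tau\big((\sum_tc_th_t)^2\big)\ge\frac1{10}\sum_tc_t^2$ for all real $c_t$;*

(ii) *$\big\|[B_{tt'}\otimes h_{t'}h_t]_{t,t'\in J}\big\|\le|J|^{1/2}$ for all nonempty $J\subseteq\{1,\dots,m\}$ and all contractions $B_{tt'}\in\mathbb C^{D\times D}$.*

*Proof.* The following computation is a simple case of Haagerup's inequality with operator coefficients; compare [3]. The expansion
$$\sigma_{t'}\sigma_t=\ell_{t'}\ell_t+\ell_{t'}^*\ell_t^*+\ell_{t'}\ell_t^*+\delta_{tt'}I$$
splits $[B_{tt'}\otimes\sigma_{t'}\sigma_t]$ as $\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$. The operators $\Gamma_1^*\Gamma_1$ and $\Gamma_2\Gamma_2^*$ are block diagonal with norm at most $|J|$. The operator $\Gamma_3^*\Gamma_3$ is block diagonal with blocks $\sum_tB_{tt'}^*B_{tt'}\otimes\ell_t\ell_t^*\preceq I$, and $\|\Gamma_4\|\le1$. The total norm is therefore at most $4|J|^{1/2}$.

Take $h_t=X_t/3$. Almost surely $\limsup\|h_t\|\le2/3$, and $\tau(h_th_{t'})\to\delta_{tt'}/9$ by the law of large numbers. The limit of the norm in (ii) is at most $\frac49|J|^{1/2}$. By equicontinuity, the convergence is uniform on the compact set of arrays $(B_{tt'})$. A sufficiently large $d$ works. ∎

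### A.2. The weight

Fix integers $b\ge6$ and $L\ge1$, a number $0<\kappa\le1/100$, and unimodular numbers $\omega_1,\dots,\omega_L$. Implied constants do not depend on these choices until $\kappa$ and $b$ are given absolute values.

Put $m_l=b^l$. Choose matrices $h_{l,t}$ of size $d_l$ successively by Lemma A.2, with $m=m_l$ and $D=d_1\cdots d_{l-1}$. Let $n=d_1\cdots d_L$, and let $h_{l,t}$ act on the $l$th factor of $\mathbb C^n=\bigotimes_l\mathbb C^{d_l}$. Denote by $\mathcal A_l$ the algebra of matrices that act only on the first $l$ factors.

With $\phi_l=\Phi_{m_l-1}/m_l$, define
$$H_l(x)=\sum_{t=1}^{m_l}\phi_l(x-2\pi t/m_l)\,h_{l,t}.$$
The coefficients are nonnegative, their sum is $1$, and the largest is at least $4/\pi^2$. Hence
$$\|H_l(x)\|\le1,\qquad\tau(H_l(x)^2)\ge1/70.\tag{A.1}$$
The weight is the matrix Riesz product $W=W_L$, where
$$\zeta_l(x)=\omega_le^{4im_lx}H_l(x),\qquad w_l=I+\kappa(\zeta_l+\zeta_l^*),\qquad W_l=w_1\cdots w_l,\qquad W_0=I.$$
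For fixed $x$, these matrices are normal and commute. The degree of $W_{l-1}$ is at most $m_l$, so the frequencies of $W_{l-1}\zeta_l$ lie in $[2m_l,6m_l]$. Moreover,
$$W=I+\kappa(Z+Z^*),\qquad Z=\sum_lW_{l-1}\zeta_l,\qquad\int_{\mathbb T}\tau(W)=1.$$

For $y>0$, let $\Omega_y=\prod_{m_ly<1}w_l$ and $\|f\|_{(y)}=\|f\|_{\Omega_y}$. Note that $\Omega_{1/m_l}=W_{l-1}$ and that $\Omega_y=I$ for $y\ge1/2$.

We shall convolve over $\mathbb R$ with the Poisson and Fejér kernels
$$p_y(u)=\frac{y}{\pi(u^2+y^2)},\qquad\varphi_y(u)=\frac{2y\sin^2(u/2y)}{\pi u^2}\lesssim p_y(u).$$
Their Fourier multipliers are $e^{-y|\nu|}$ and $(1-y|\nu|)_+$. We write $f_y=p_y*f$ and $\dot f_y=-\partial_yf_y$.

**Lemma A.3.** *For all $x,x'\in\mathbb R$ and $y,\eta>0$,*
$$\Omega_y(x)\lesssim\Big(\frac{(|x-x'|+y+\eta)^2}{y\eta}\Big)^{1/20}\Omega_\eta(x'),\qquad\Omega_y\lesssim p_y*W.$$

*Proof.* Put $v=|x-x'|+y+\eta$. The spectrum of each $w_l$ lies in $[2^{-1/20},2^{1/20}]$. Counting factors gives
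$$\Omega_y(x)\preceq(2v/y)^{1/20}\Omega_v(x),\qquad\Omega_v(x')\preceq(2v/\eta)^{1/20}\Omega_\eta(x').$$
Bernstein's inequality gives $\|w_l'\|_\infty\le10\kappa m_l$, and so $w_l(x)\preceq(1+m_l|x-x'|)w_l(x')$. Taking the tensor product over the indices with $m_lv<1$ yields $\Omega_v(x)\preceq e^2\Omega_v(x')$. This proves the first claim.

The frequencies of $W-\Omega_y$ have modulus at least $2/y$. Therefore
$$p_y*W\gtrsim\varphi_y*W=\varphi_y*\Omega_y\gtrsim\Omega_y.$$
In the last step we restrict the convolution to $|u|\le y$ and use the first claim. ∎

### A.3. Auxiliary estimates for reversible spaces

In this subsection $\mathcal V\subseteq\mathbb C^{n\times r}$ is an arbitrary reversible space. Reversibility enters only through the next lemma.

**Lemma A.4.** *Let $\mathcal I$ be an interval of length $\eta$, with $1/m_l\le\eta\le1/2$. Let $\alpha\in\mathcal V$, and let $\beta:\mathcal I\to\mathcal V$ and $X:\mathcal I\to\mathcal A_{l-1}$ be continuous, with $\|X\|\le1$. Then*
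$$\Big|\int_{\mathcal I}\langle XH_l\alpha,\beta\rangle\,dx\Big|\lesssim(m_l\eta)^{-1/4}\eta^{1/2}\|\alpha\|_{\rm F}\Big(\int_{\mathcal I}\|\beta\|_{\rm F}^2\,dx\Big)^{1/2}.$$

*Proof.* Regard $\mathcal I$ as an arc of the circle, and extend $X$ and $\beta$ by zero. With $u_t=u+2\pi t/m_l$, the integral equals
$$\int_0^{2\pi}\phi_l(u)\Big\langle\alpha,\sum_tX(u_t)^*h_{l,t}\,\beta(u_t)\Big\rangle du.$$
At most $2m_l\eta$ of the points $u_t$ lie in $\mathcal I$. By Lemmas 3.6 and A.2(ii), the Frobenius norm of the sum is at most $(2m_l\eta)^{1/4}(\sum_t\|\beta(u_t)\|_{\rm F}^2)^{1/2}$. Now apply the Cauchy–Schwarz inequality, using
$$\int_0^{2\pi}\phi_l\,du=\frac{2\pi}{m_l},\qquad\int_0^{2\pi}\phi_l(u)\sum_t\|\beta(u_t)\|_{\rm F}^2\,du=\int_{\mathcal I}\|\beta\|_{\rm F}^2\,dx.\qquad∎$$

**Definition A.5.** A trigonometric polynomial $Y=\sum_{l=1}^LY_l$ is *admissible* if the frequencies of $Y_l$ satisfy $2m_l\le|\nu|\le6m_l$ and
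$$Y_l=X_lH_l,\qquad X_l(x)\in\mathcal A_{l-1},\qquad\|W_{l-1}^{-1/2}X_lW_{l-1}^{-1/2}\|_\infty\le1,$$
with $X_l$ continuous.

The function $Z$ is admissible, and so is the adjoint of any admissible function.

**Lemma A.6.** *Let $Y$ be admissible, let $\alpha,\beta$ be $\mathcal V$-valued trigonometric polynomials, and let $0<y\le2\eta\le1$. Then*
$$\Big|\int_{\mathbb T}\langle\dot Y_y\,(p_\eta*\alpha),\beta\rangle\Big|\lesssim\frac1y\Big(\frac y\eta\Big)^{1/6}\|\alpha\|_{(\eta)}\|\beta\|_{(y)}.$$

*Proof.* Fix a smooth function $\chi$ that is supported in $1\le|\nu|\le7$ and equals $1$ on $2\le|\nu|\le6$. Let $\psi_{l,y}$ be the kernel on $\mathbb R$ with multiplier $|\nu|e^{-y|\nu|}\chi(\nu/m_l)$. Rescaling and integrating by parts twice gives, for every $y>0$,
$$\dot Y_y=\sum_l\psi_{l,y}*Y_l,\qquad|\psi_{l,y}(u)|\lesssim\frac{m_l^2e^{-m_ly/2}}{(1+m_l|u|)^2}.\tag{A.2}$$
For $j\in\mathbb Z$, put $\mathcal I_j=x'+[j\eta,(j+1)\eta]$ and
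$$\Theta_{l,j}(u,x')=\int_{\mathcal I_j}p_\eta(x-x')\,\langle Y_l(x-u)\alpha(x'),\beta(x)\rangle\,dx.$$
By periodicity, the integral in the statement is
$$\sum_{l,j}\int_{\mathbb R}\psi_{l,y}(u)\Big(\int_{\mathbb T}\Theta_{l,j}(u,\cdot)\Big)du.$$

Let $S=\Omega_\eta(x')^{1/2}$. For $x\in\mathcal I_j$, we have $p_\eta(x-x')\lesssim\eta^{-1}(1+|j|)^{-2}$, and Lemma A.3 gives
$$\|S^{-1}W_{l-1}(x-u)S^{-1}\|\lesssim(1+|j|)^{1/10}(1+m_l|u|)^{1/10}\max\{m_l\eta,(m_l\eta)^{-1}\}^{1/20},\tag{A.3}$$
$$\|S\beta(x)\|_{\rm F}^2\lesssim(1+|j|)^{1/10}(\eta/y)^{1/20}\langle\Omega_y(x)\beta(x),\beta(x)\rangle.$$
By admissibility, the left side of (A.3) bounds the norms of both $S^{-1}X_l(x-u)S^{-1}$ and $S^{-1}Y_l(x-u)S^{-1}$.

Write $\langle Y_l\alpha,\beta\rangle=\langle S^{-1}Y_lS^{-1}\,S\alpha,S\beta\rangle$. If $m_l\eta\ge1$, then $S\in\mathcal A_{l-1}$ commutes with $H_l$. We apply Lemma A.4 to the space $S\mathcal V$ and the interval $\mathcal I_j-u$, absorbing $p_\eta$ into $X$. If $m_l\eta<1$, we use only the Cauchy–Schwarz inequality. In both cases,
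$$|\Theta_{l,j}|\lesssim\frac{(1+m_l|u|)^{1/10}}{(1+|j|)^{37/20}}\,(m_l\eta)^{-1/5}\Big(\frac\eta y\Big)^{1/40}\|S\alpha(x')\|_{\rm F}\Big(\frac1\eta\int_{\mathcal I_j}\langle\Omega_y\beta,\beta\rangle\,dx\Big)^{1/2}.$$

The mean over $x'$ of the product of the last two factors is at most $\|\alpha\|_{(\eta)}\|\beta\|_{(y)}$. Summing over $j$ and using (A.2), we bound the integral in the statement by a constant times
$$\frac1y\Big(\frac y\eta\Big)^{7/40}\|\alpha\|_{(\eta)}\|\beta\|_{(y)}\sum_l(m_ly)^{4/5}e^{-m_ly/2}.$$
The last sum is bounded uniformly in $y$ and $b\ge6$. Since $7/40>1/6$ and $y\le2\eta$, the lemma follows. ∎

Define a square function norm and a paraproduct by
$$\mathcal N(f)^2=\|\hat f(0)\|_{\rm F}^2+\int_0^\infty y\,\|\dot f_y\|_{(y)}^2\,dy,\qquad\Pi_Y(g,f)=\int_0^\infty y\int_{\mathbb T}\langle\dot Y_y\,g_y,\dot f_y\rangle\,dy.$$

**Lemma A.7.** *If $Y$ is admissible and $f,g$ are $\mathcal V$-valued trigonometric polynomials, then $|\Pi_Y(g,f)|\lesssim\mathcal N(g)\mathcal N(f)$.*

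*Proof.* Since $\Omega_y=I$ for $y\ge1/2$, Parseval's identity gives $\|g_y\|_I\le\|g_{1/2}\|_I\le2\mathcal N(g)$ in that range. For $y\ge1$, (A.2) and $\|Y_l\|_\infty\le2^l$ give $\|\dot Y_y\|_\infty\lesssim e^{-y}$. The Cauchy–Schwarz inequality then handles the range $y\ge1$.

For $y\le1$, write
$$g_y=p_{1/2}*g_{1/2}+2\int_{y/2}^{1/2}p_\eta*\dot g_\eta\,d\eta.$$
By Lemma A.6, this range contributes at most a constant times
$$\mathcal N(g)\int_0^1y^{1/6}\|\dot f_y\|_{(y)}\,dy+\iint_{y\le2\eta}\Big(\frac y\eta\Big)^{1/6}\big(\eta\|\dot g_\eta\|_{(\eta)}\big)\big(y\|\dot f_y\|_{(y)}\big)\frac{d\eta}\eta\frac{dy}y.$$
The first term is $\lesssim\mathcal N(g)\mathcal N(f)$ by the Cauchy–Schwarz inequality. So is the second, by Young's convolution inequality on the multiplicative group $(0,\infty)$. ∎

**Theorem A.8.** *There is an absolute constant $\kappa\in(0,1/100]$ for which (4.2) holds, with an absolute constant $\gamma$, for the weight $W$ and every analytic admissible $Y$.*

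*Proof.* For analytic $f$ and antianalytic $g$, we have the Littlewood–Paley identities
$$\|f\|_W^2=\|\hat f(0)\|_{\rm F}^2+4\int_0^\infty y\,\|\dot f_y\|_{p_y*W}^2\,dy+8\kappa\operatorname{Re}\Pi_Z(f,f),\tag{A.4}$$
$$\int_{\mathbb T}\langle Yg,f\rangle=4\,\Pi_Y(g,f)+4\,\overline{\Pi_{Y^*}(f,g)}.\tag{A.5}$$
Both follow term by term from $4\int_0^\infty y\nu^2e^{-2\nu y}dy=1$ for $\nu>0$. In (A.4), the term $\langle\hat Z(c)\hat f(a),\hat f(\nu)\rangle$ with $\nu=a+c$ receives the factor $a\nu+c\nu=\nu^2$. In (A.5), the same happens to $\langle\hat Y(\nu)\hat g(-a),\hat f(c)\rangle$.

By (A.4) and Lemmas A.3 and A.7,
$$\|f\|_W^2\ge(c'-c''\kappa)\,\mathcal N(f)^2$$
with absolute constants $c',c''>0$. The same argument applies to $g$, with $Z^*$ in place of $Z$. Fix $\kappa=\min\{1/100,c'/(2c'')\}$. Then (A.5) and Lemma A.7 give (4.2). ∎

From now on $\kappa$ has this value.

### A.4. The test function

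Let
$$R_j=I+2\kappa\sum_{l\le j}W_{l-1}\zeta_l,\qquad F=R_L^{\,i\theta},$$
where $0<\theta\le1/8$ and the principal power is used.

The function $R_j$ is a polynomial in $e^{ix}$ with Hermitian part $W_j\succ0$. By the Poisson formula, its Hermitian part stays positive definite in the unit disc. Hence $F$ extends holomorphically to a neighborhood of the closed disc and has no negative frequencies. On the circle $R_L$ is normal, so $\|F\|_\infty\le e^{\pi\theta/2}\le2$.

Now let $\omega_1,\dots,\omega_L$ be independent and uniformly distributed on the unit circle.

**Lemma A.9.** *There are absolute constants $\theta\in(0,1/8]$ and $c_2>0$ such that, for all $x$ and $l$,*
$$\operatorname{Im}\,\mathbb E_\omega\,\tau\big(F\,W_{l-1}^{1-i\theta}\zeta_l^*\big)\ge2c_2.$$

*Proof.* Fix $x$, and diagonalize each $H_j(x)$ in its own tensor factor. Under $\mathbb E=\mathbb E_\omega\tau$, the $\zeta_j$ become independent, rotation invariant scalar random variables. By (A.1), $|\zeta_j|\le1$ and $\mathbb E|\zeta_j|^2\ge1/70$. Also $\mathbb EW_j=1$.

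We have $R_j=R_{j-1}+2\kappa W_{j-1}\zeta_j$ and $W_{j-1}\le|R_{j-1}|$. So $R_j^{i\theta}$ has a uniformly convergent binomial expansion in $\zeta_j$. Averaging over $\zeta_L,\dots,\zeta_{l+1}$ replaces $F$ by $R_l^{i\theta}$. Averaging next over $\zeta_l$ gives
$$\mathbb E\big[FW_{l-1}^{1-i\theta}\bar\zeta_l\big]=2i\kappa\theta\;\mathbb E|\zeta_l|^2\;\mathbb E\big[W_{l-1}U^{i\theta-1}\big],\qquad U=\frac{R_{l-1}}{W_{l-1}}.\tag{A.6}$$
Since $\operatorname{Re}U=1$, we have $\operatorname{Re}U^{-1}=|U|^{-2}$ and
$$|U^{i\theta-1}-U^{-1}|\le2\theta\,|\log U|/|U|\le4\theta.$$

It remains to bound $\mathbb E[W_{l-1}|U|^{-2}]$ from below. The inequality $\sqrt{1+u}\le1+u/2-u^2/16$, valid for $|u|\le1$, gives $\mathbb E\,w_j^{1/2}\le q:=1-\kappa^2/560$. Since $|R_{l-1}|\le2\sum_{j=0}^{l-1}W_j$,
$$\mathbb E\big[W_{l-1}|U|^{1/2}\big]\le\sqrt2\sum_{j=0}^{l-1}\mathbb E\big[(W_jW_{l-1})^{1/2}\big]\le\sqrt2\sum_{j=0}^{l-1}q^{\,l-1-j}\le\frac{\sqrt2}{1-q}.$$
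Jensen's inequality for the probability density $W_{l-1}$ yields
$$\mathbb E[W_{l-1}|U|^{-2}]\ge c_1:=(1-q)^4/4.$$
Take $\theta=c_1/8$. The imaginary part of (A.6) is then at least $\kappa\theta c_1/70=:2c_2$. ∎

### A.5. Proof of Theorem 4.2(c)

Define
$$\Xi_l=W_{l-1}^{1+i\theta},\qquad Y=\sum_{l=1}^L(\varphi_{1/m_l}*\Xi_l)\,\zeta_l.$$
The frequencies of the $l$th term lie in $[2m_l,6m_l]$. By Lemma A.3,
$$\|W_{l-1}(x)^{-1/2}\,\Xi_l(x-u)\,W_{l-1}(x)^{-1/2}\|\lesssim(1+m_l|u|)^{1/10}.$$
The integral of the right side against $\varphi_{1/m_l}$ is an absolute constant. Thus an absolute multiple of $Y$ is admissible, and Theorem A.8 applies for every $\omega$.

We next estimate the effect of the smoothing, in the normalized trace norm $\|X\|_1=\tau(|X|)$. This norm is multiplicative on tensor products, and $\|w_j^{1+i\theta}\|_1=\tau(w_j)$ has mean $1$ over $\omega_j$. The binomial series and Bernstein's inequality give
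$$\|w_j(x)^{1+i\theta}-w_j(x-u)^{1+i\theta}\|\lesssim m_j|u|.$$
Changing one tensor factor at a time, we obtain
$$\mathbb E_\omega\|\Xi_l(x)-\Xi_l(x-u)\|_1\lesssim\min\{1,m_l|u|/b\}.$$
Integration against $\varphi_{1/m_l}$ gives
$$\mathbb E_\omega\|\Xi_l(x)-(\varphi_{1/m_l}*\Xi_l)(x)\|_1\lesssim\frac{\log b}{b}.$$
Fix $b$ to be an absolute constant so large that the left side is at most $c_2/2$. Since $\|F\|_\infty\le2$, Lemma A.9 gives
$$\operatorname{Im}\,\mathbb E_\omega\int_{\mathbb T}\tau(FY^*)\ge c_2L.$$
Hence there is a choice of $\omega$ with $\big|\int_{\mathbb T}\langle Y,F\rangle\big|\ge c_2Ln$.

Finally, $V_{6m_L}*F$ is an analytic trigonometric polynomial of degree at most $12b^L+1$ and norm at most $6$. It has the same pairing with $Y$ as $F$. If $k>12b^L+1$, then Lemma 4.4 and $\int_{\mathbb T}\operatorname{tr}W=n$ give
$$\varepsilon(k,n)\lesssim1/L.$$

For $k>12b+1$, take the largest such $L$, so that $L\gtrsim\log k$, and put $n_0(k)=d_1\cdots d_L$. Monotonicity in $n$ gives the bound for all $n\ge n_0(k)$. For the finitely many remaining values of $k$, the bound follows from $\varepsilon(k,n)\le1$. ∎
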